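# Optimal subsample size for composite quantile regression with distributed data and site-specific intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many records are needed to reproduce the composite quantile regression loss within relative error $\varepsilon$ when each of $K$ sites has its own intercepts. With $p$ covariates and $M$ quantile levels, the optimal size of a weighted subsample is $p/\varepsilon^2+\min(K,p/\varepsilon^2)/(M\varepsilon^2)$ for $M\ll1/\varepsilon$, and $p/\varepsilon^2$ for $M\gg1/\varepsilon$. For fixed $M$ and many sites this is $p/\varepsilon^4$. A multilevel algorithm with signed weights needs only $p/\varepsilon^2+p/(M^2\varepsilon^3)$ records, and we prove a matching lower bound on the number of bits in any summary. The upper bounds hold for every dataset. The lower bounds match them when $p\ge\varepsilon^{-3}$.

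## 1 Introduction

Subsampling replaces a dataset that is too large to fit by a small weighted part of it. Its user must decide which records to keep and how many.

The first decision has been studied in detail. Wang et al. (2018) chose sampling probabilities that minimize an asymptotic variance in logistic regression. Wang and Ma (2021) treated quantile regression, and Yu et al. (2022) treated distributed quasi-likelihood estimation. Wang and Kim (2022) and Su and Wang (2024) improved the estimation step. For composite quantile regression (CQR; Zou and Yuan, 2008), optimal probabilities were found by Shao and Wang (2022) and Yuan et al. (2022).

Yuan, Zhou and Wang (2023) extended these results to data held at several sites and derived optimal allocation sizes. One of their stated aims is protection against intercepts that differ between sites. Their criterion, however, has a single intercept vector. Giving each site its own intercepts creates $KM$ nuisance parameters, each fitted to the few records drawn from one site. The resulting biases do not average out over sites.

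Finite-sample guarantees come from another literature. Write $d=p+1$, and let $\tilde O$ hide logarithms. A sum of absolute residuals is preserved within a factor $1\pm\varepsilon$ by $\tilde O(d/\varepsilon^2)$ records (Talagrand, 1990; Cohen and Peng, 2015), and Reis and Rothvoss (2026) made this linear in $d$. Li et al. (2020) treated the check loss, Diao et al. (2019) the Wilcoxon loss, and Huang et al. (2020) least squares with panel data. The theorem of Jambulapati et al. (2023) on sums of norms reduces the number of *sites* to $\tilde O(d/\varepsilon^2)$. Sampling records afterwards, with the intercepts as extra coefficients, gives $\tilde O(d/\varepsilon^4)$ records for $M=1$ and a bound that grows with $M$. The lower bounds that we know of stop at order $d/\varepsilon^2$, up to logarithms (Andoni et al., 2016; Li et al., 2021).

This paper closes the gap. First, we give a sampling algorithm, with no pilot estimator, in which the cost of the intercepts *decreases* with $M$ and disappears once $M$ exceeds a multiple of $1/\varepsilon$. Second, we prove that no choice of records and positive weights does better. With many sites and fixed $M$, the worst-case error from $r$ records is therefore about $(d/r)^{1/4}$ instead of $(d/r)^{1/2}$. Third, we show that signed weights improve this to $(d/r)^{1/3}$, which is again optimal.

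Section 2 contains the algorithms and theorems. Section 3 illustrates the bias, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methods

### 2.1 Model and notation

Site $k$ holds records $z_{ik}=(x_{ik}^{\mathsf T},y_{ik})^{\mathsf T}\in\mathbb R^d$, $i=1,\dots,n_k$, where $k=1,\dots,K$. We have in mind a linear model with a common slope $\beta$ and an error distribution that depends on the site. The results do not assume this model: the data are arbitrary and fixed. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

Let $h=1/(M+1)$, $\tau_m=mh$ and $\rho_\tau(t)=t\{\tau-I(t<0)\}$. For a finitely supported measure $\nu$ on $\mathbb R$, with total mass $|\nu|$, put
$$D(\nu)=h\sum_{m=1}^M\min_b\int\rho_{\tau_m}(t-b)\,d\nu(t).$$
With $v=(-\beta^{\mathsf T},1)^{\mathsf T}$, the full-data CQR loss, minimized over all intercepts, is
$$Q(v)=\sum_{k=1}^KD\Big(\sum_{i=1}^{n_k}\delta_{z_{ik}^{\mathsf T}v}\Big).$$

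A *weighted subsample* is a list of blocks, each consisting of records from one site with positive weights $w_i$. Its loss is the sum over blocks of $D(\sum_iw_i\delta_{z_i^{\mathsf T}v})$, and its size $r$ is the total number of entries. Ordinary weighted CQR has one block per site. Allowing several only strengthens our lower bounds.

We call a function $\tilde Q$ *$\varepsilon$-accurate* if
$$|\tilde Q(v)-Q(v)|\le\varepsilon Q(v)\quad\text{for all }v\in\mathbb R^d.$$
The losses above are seminorms in $v$, so for them this is the same as accuracy for all $\beta$. Under any constraint and any nonnegative penalty, a minimizer based on $\tilde Q$ is then within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the full-data optimum.

### 2.2 Subsampling algorithm and finite-sample properties

Let $\tilde z_{ik}$ be $z_{ik}$ minus its site mean. We assume that these vectors span $\mathbb R^d$; otherwise we work in their span. Choose a positive definite $H$ with
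$$\tfrac12H\preceq\sum_{i,k}\tilde z_{ik}\tilde z_{ik}^{\mathsf T}/t_{ik}\preceq2H,\qquad t_{ik}=(\tilde z_{ik}^{\mathsf T}H^{-1}\tilde z_{ik})^{1/2},\tag{1}$$
where zero vectors are left out of the sum. The $t_{ik}$ are approximate $\ell_1$ Lewis weights. The iteration of Cohen and Peng (2015) finds $H$ in $O(\log\log\sum_kn_k)$ rounds, each using one $d\times d$ matrix from every site.

Put $S_k=\sum_it_{ik}$ and $S=\sum_kS_k$. Sites with $S_k=0$ have zero loss and are discarded. Define
$$P_k=\frac{S_k}{S},\qquad\pi_{ik}=\frac1{2n_k}+\frac{t_{ik}}{2S_k},\qquad a_{ik}=\frac1{n_k\pi_{ik}}.$$
For $\varepsilon\in(0,1)$ and a small absolute constant $c_0$, set
$$\eta=c_0\varepsilon,\qquad\mathcal L=\log(d/\eta),\qquad N=\lceil\eta^{-2}d\log d\rceil.$$

**Algorithm 1** (Distributed subsampling).

- *Allocation.* Draw $(N_1,\dots,N_K)$ from the multinomial law with $N$ trials and probabilities $P_k$. Let $T=2$ if $h\le\eta$, and $T=\lceil h\mathcal L/\eta^2\rceil$ otherwise. Set $r_k=\max(2N_k,T)$ if $N_k>0$, and $r_k=0$ otherwise.
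- *Sampling.* Draw $r_k$ records with replacement from site $k$, using the probabilities $\pi_{ik}$. Let $\bar a_k$ be the mean of their values $a_{ik}$. Give each drawn record the weight $N_k\bar a_k/\{NP_k(r_k-1)\pi_{ik}\}$.
- *Estimation.* Minimize the weighted CQR loss $Q^*$, with one block per site.

**Theorem 1.** *For every dataset, $Q^*$ is $\varepsilon$-accurate with probability at least $0.9$. The subsample size satisfies*
$$r\le C\frac{d\log d}{\varepsilon^2}+C\min\Big(K,\frac{d\log d}{\varepsilon^2}\Big)\frac{\log(2d/\varepsilon)}{M\varepsilon^2},$$
*and the second term can be omitted when $M\ge1/(c_0\varepsilon)$.*

The common-intercept criterion of Yuan, Zhou and Wang (2023) is obtained by treating all the data as one site. It needs $\tilde O(d/\varepsilon^2)$ records for every $M$.

### 2.3 Optimal subsample size

The next theorem applies to all weighted subsamples, including those chosen with complete knowledge of the data.

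**Theorem 2.** *Let $\varepsilon\le c$. In each case below there is a dataset on which every $\varepsilon$-accurate weighted subsample obeys the stated bound.*

*(a) If $d\ge4/\varepsilon^2$ and $M\le c/\varepsilon$, then for any $K$,*
$$r\ge c\,\frac{\min(K,d/\varepsilon^2)}{M\varepsilon^2}.$$

*(b) If $d\ge4/\varepsilon^2$, then $r\ge cd/(\varepsilon^2\log d)$ for any $K$ and $M$.*

*(c) Fix $M$ and $\delta\in(0,1)$. For all sufficiently small $\varepsilon$ we have $r\ge\varepsilon^{-4+\delta}$, on a dataset with $K\le\varepsilon^{-2}$ and $d\le\{\log(1/\varepsilon)\}^{C/\delta}$. Here $C$ depends only on $M$.*

Parts (a) and (b) show that Algorithm 1 is optimal up to logarithms. With many sites the optimal size falls abruptly, from $d/\varepsilon^3$ at $M=c/\varepsilon$ to $d/\varepsilon^2$ at $M=C/\varepsilon$. Part (c) shows that the exponent stays close to four in polylogarithmic dimension.

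### 2.4 Multilevel algorithm

Theorem 2 can be circumvented by subtracting losses. We estimate the Wilcoxon part of $D$ from pairs, and the remainder from a telescoping sum. The telescoping is that of multilevel Monte Carlo (Giles, 2008; Bujok et al., 2015), and it resembles the split-panel jackknife (Dhaene and Jochmans, 2015). Define
$$W(\nu)=\frac1{4|\nu|}\iint|t-t'|\,d\nu(t)\,d\nu(t'),\qquad R(\nu)=D(\nu)-(1-h)W(\nu).$$
To draw a *random block*, choose a site $k$ with probability $P_k$ and sample records from it independently with probabilities $\pi_{ik}$. Let $\nu_T$ put weight $\bar a/(TP_k\pi_{ik})$ on the residual of each of the first $T$ records, where $\bar a$ is the mean of their values $a_{ik}$.

**Algorithm 2** (Multilevel subsampling).

- *Step 1.* Draw $N$ random blocks of size 2, and average $2(1-h)W(\nu_2)$ over them. If $h\le\eta$, return this average.
- *Step 2.* For $\ell=1,\dots,\ell_*=\lceil\log_2(h/\eta^2)\rceil$, draw $B_\ell$ random blocks of size $2^\ell$, and average $R(\nu_{2^\ell})-R(\nu_{2^{\ell-1}})$ over them. Return the sum of the averages from both steps.

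**Theorem 3.** *For every dataset, the function $\hat Q$ returned by Algorithm 2 is $\varepsilon$-accurate with probability at least $0.9$ under either of the following choices.*

*(a) $B_\ell=\lceil hd\mathcal L^3\eta^{-1}2^{3(\ell_*-\ell)/4}\rceil$. The number of records drawn is at most*
$$C\frac{d\log d}{\varepsilon^2}+C\frac{d\mathcal L^3}{M^2\varepsilon^3}.$$

*(b) $B_\ell=\lceil d^3\mathcal L^3\eta^{-2}2^{-\ell}\rceil$. The number of records drawn is at most $Cd^3\mathcal L^4/\varepsilon^2$.*

For fixed $p$, part (b) restores the error $r^{-1/2}$ up to logarithms, uniformly in $K$ and $M$. On the data of Theorem 2(c) it uses $\tilde O(\varepsilon^{-2})$ records, where positive weights need $\varepsilon^{-4+\delta}$. In high dimension the cubic term in (a) is unavoidable.

**Theorem 4.** *Let $\varepsilon\le c$ and $d\ge\max\{4/\varepsilon^2,1/(M^2\varepsilon^3)\}$. Consider datasets with $K$ sites whose records have at most two nonzero coordinates, each equal to $\pm1$. Suppose that a randomized procedure compresses every such dataset to $b$ bits, from which an $\varepsilon$-accurate function is recovered with probability at least $0.9$. Then*
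$$b\ge c\Big\{\frac d{\varepsilon^2}+\frac{\min(K,d/(M\varepsilon))}{M\varepsilon^2}\Big\}.$$

Each such record takes $O(\log d)$ bits. The bound therefore applies, up to logarithms, to the size of any summary made of records and polylogarithmically many extra bits per record. In our algorithms $O(\mathcal L)$ significant bits per weight suffice, because $D$ and $W$ are increasing and homogeneous in the weights.

For $d\ge\varepsilon^{-3}$, the optimal sizes are as follows, up to logarithms. The second row is attained by the better of the two algorithms.

| Weights | $M\le c/\varepsilon$ | $M\ge C/\varepsilon$ |
|---|---|---|
| Positive | $d/\varepsilon^2+\min(K,d/\varepsilon^2)/(M\varepsilon^2)$ | $d/\varepsilon^2$ |
| Signed | $d/\varepsilon^2+\min(K,d/(M\varepsilon))/(M\varepsilon^2)$ | $d/\varepsilon^2$ |

When $M=1$ and the records are coordinate vectors, $4Q$ restricted to $\{0,1\}^d$ is the terminal cut function of a quasi-bipartite graph. The proof of Theorem 4 thus shows that sketching these cuts takes $cd/\varepsilon^3$ bits. In that setting, Chen and Tan (2024) used the idea of replacing a site by $O(\varepsilon^{-2})$ sampled records.

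## 3 An example

Take $M=p=1$ and $y=0$, and let half of the records at every site have $x=1$ and half $x=0$. Draw an even number $T$ of records uniformly with replacement from each site, and use inverse probability weights. The expected loss falls short of $Q$ by the fraction $2^{-T}\binom T{T/2}$, whatever the number of sites. This is 25% for $T=10$ and 11% for $T=50$.

For a rare binary covariate the shortfall is close to zero, so no common factor corrects both cases. For the Wilcoxon loss, which is the limit $M\to\infty$, the shortfall is always $1/T$ and can be scaled away. This is why adding quantile levels lowers the subsample size.

## 4 Conclusion

Site-specific intercepts raise the worst-case size of a CQR subsample from $d/\varepsilon^2$ to $d/\varepsilon^4$. Signed weights lower it to $d/\varepsilon^3$, and enough quantile levels remove the extra cost.

These results concern the loss function, not the asymptotic variance of its minimizer. The exact exponents for fixed $p$ remain open. The loss $Q^*$ is minimized by a linear program, but $\hat Q$ is piecewise linear and need not be convex. We do not know how to minimize it in time polynomial in $p$.

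## Appendix

### Preliminaries

Besides symmetrization and Dudley's entropy bound, we use the following facts. Here $g$ is a standard normal vector.

- **(F1)** If two Gaussian processes have the same mean function, and the increments of the first have variances no larger than those of the second, then its expected supremum is no larger (Adler and Taylor, 2007, Theorem 2.2.3).
- **(F2)** Independent positive semidefinite $d\times d$ matrices with $\|\Sigma_j\|\le C$ satisfy $E\|\sum\Sigma_j\|\le C(\|\sum E\Sigma_j\|+\log d)$ (Tropp, 2012).
- **(F3)** A set $A$ has a Euclidean $s$-net of log-cardinality at most $C(E\sup_{v\in A}g^{\mathsf T}v)^2/s^2$. In any seminorm $\|\cdot\|_*$, the Euclidean unit ball has a $t$-net of log-cardinality at most $C(E\|g\|_*)^2/t^2$ (Ledoux and Talagrand, 1991, Section 3.3).

**The loss.** Let $F$ be the distribution function of $\nu/|\nu|$. Minimizing $\tau\int_b^\infty(1-F)+(1-\tau)\int_{-\infty}^bF$ over $b$ gives the rank dispersion of Jaeckel (1972):
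$$D(\nu)=|\nu|\int\varphi(F(t))\,dt,\qquad\varphi(s)=h\sum_m\{\min(s,\tau_m)-s\tau_m\}=\frac{1-h}2s-\psi(s),$$
where $\psi(s)=h\sum_m(s-\tau_m)_+$. Likewise $W(\nu)=|\nu|\int F(1-F)/2$.

The function $\varphi$ interpolates $s(1-s)/2$ linearly at the multiples of $h$. Hence $\kappa(s)=\varphi(s)-(1-h)s(1-s)/2$ is symmetric about $1/2$. Its right derivative is $\kappa'(s)=(1-h)s-h\lfloor s/h\rfloor$ on $[0,1)$, and we set $\kappa'(1)=0$. On $[0,h]$ we have $\kappa(s)=(1-h)s^2/2$, and the interpolation error is at most $h^2/8$ everywhere. It follows that
$$0\le\kappa(s)\le hs(1-s)/2,\qquad|\kappa'(s)|\le\min(h,s,1-s),\qquad\mathrm{TV}(\kappa')\le2,\tag{2}$$
where TV denotes total variation.

**Normalization for the upper bounds.** Put $\zeta_{ik}=H^{-1/2}\tilde z_{ik}/S$, and change variables so that the centered residuals are $\zeta_{ik}^{\mathsf T}v$. Then $\sum\|\zeta_{ik}\|=1$. By (1), the matrix $A=\sum\zeta_{ik}\zeta_{ik}^{\mathsf T}/\|\zeta_{ik}\|$ has eigenvalues in $[1/(4d),4/d]$. Let
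$$\mathcal B=\Big\{v:\sum_{i,k}|\zeta_{ik}^{\mathsf T}v|\le1\Big\}.$$
On $\mathcal B$ we have $v^{\mathsf T}Av\le\|v\|$, so $\|v\|\le4d$.

For a record at site $k$, write $\xi=n_k\zeta/P_k$, $e=\xi^{\mathsf T}v$ and $u=a\xi$. Then $a=2/(1+\|\xi\|)\le2$ and $\|u\|\le2$, so $|ae|\le8d$ on $\mathcal B$. Let $F_k$ be the empirical distribution function of $e$ at site $k$, and let $L_k=\int|t|\,dF_k$. A record drawn from site $k$ satisfies $E\{af(e)\}=\int f\,dF_k$ for every $f$. If the site is also random, then $Euu^{\mathsf T}\preceq2A$.

Put $R_k=\int\kappa(F_k)$, $\bar R=\sum P_kR_k$ and $\bar W=\sum P_k\int F_k(1-F_k)/2$. Then $Q=(1-h)\bar W+\bar R$. Each $F_k$ has mean zero, so Jensen's inequality gives
$$Q(v)\ge\tfrac12\bar W(v)\ge\tfrac18\sum_kP_kL_k=\tfrac18\sum_{i,k}|\zeta_{ik}^{\mathsf T}v|.$$
For Theorems 1 and 3 it therefore suffices to bound the error by $C\eta$ uniformly on $\mathcal B$. All suprema over $v$ in their proofs are over $\mathcal B$.

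The next two lemmas adapt the argument of Talagrand (1990).

**Lemma 1.** *If $G\sim N(0,\Sigma)$, then $E\sup_vG^{\mathsf T}v\le Cd(\|\Sigma\|\log d)^{1/2}$.*

*Proof.* We have $G^{\mathsf T}v=\sum\gamma_{ik}\zeta_{ik}^{\mathsf T}v$, where $\gamma_{ik}=G^{\mathsf T}A^{-1}\zeta_{ik}/\|\zeta_{ik}\|$ has standard deviation at most $\sigma=4d\|\Sigma\|^{1/2}$. The sum is at most $\lambda+4d\sum\|\zeta_{ik}\|(|\gamma_{ik}|-\lambda)_+$. Take expectations with $\lambda=\sigma(2\log d)^{1/2}$. ∎

**Lemma 2.** *Let $(X_j,\Sigma_j)$, $j\le N$, be independent copies of a random function $X$ and a positive semidefinite matrix $\Sigma$. Suppose that $X(0)=0$, $|X(v)-X(v')|^2\le(v-v')^{\mathsf T}\Sigma(v-v')$, $\|\Sigma\|\le C$ and $\|E\Sigma\|\le C/d$. Then*
$$E\Big\|N^{-1}\sum\Sigma_j\Big\|\le C/d,\qquad E\sup_v\Big|N^{-1}\sum X_j-EX\Big|\le C\eta.$$

*Proof.* The first bound is (F2). For the second, symmetrize with normal multipliers. By (F1), the resulting process is dominated by $G^{\mathsf T}v$ with $G\sim N(0,N^{-2}\sum\Sigma_j)$. Lemma 1 gives the bound $C(d\log d/N)^{1/2}$. ∎

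### Proof of Theorem 1

The size is at most $2N+T\min(K,N)$, which gives the stated bounds.

Write $c_k=N_k/N$. Sums over $k$ now run over the selected sites, and sums over $i$ run over their drawn records. Let $\hat F_k$ be the distribution function of the $e_i$ with weights proportional to $a_i$. Put $\hat L_k=r_k^{-1}\sum_i|a_ie_i|$ and $\theta_k=\bar a_k^2r_k/(r_k-1)$. The weights of Algorithm 1 give
$$Q^*=(1-h)\hat W+\sum_kc_k\theta_k\int\kappa(\hat F_k),\qquad\hat W=\sum_kc_k\sum_{i\ne j}\frac{a_ia_j|e_i-e_j|}{4r_k(r_k-1)}.\tag{3}$$

*Step 1: the unbiased terms.* We claim that
$$E\sup_v|\hat W-\bar W|\le C\eta,\qquad E\sup_v\Big|\sum_kc_kR_k-\bar R\Big|\le C\eta,\tag{4}$$
$$E\sup_v\sum_kc_k(L_k+\hat L_k)\le C,\qquad E\Big\|\sum_k\frac{c_k}{r_k}\sum_iu_iu_i^{\mathsf T}\Big\|\le\frac Cd.\tag{5}$$
Take $N_k$ disjoint pairs from the sample of site $k$. Together they are distributed as $N$ independent random blocks of size 2. Given the unordered samples, $\hat W$ is the conditional mean of the average of $|(a'u-au')^{\mathsf T}v|/4$ over these pairs. Jensen's inequality and Lemma 2 give the first bound in (4).

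The same argument with single records and $X=|u^{\mathsf T}v|$ gives (5), because $L_k$ is the conditional mean of $\hat L_k$. For the second bound in (4), apply Lemma 2 with $X=R_k$ and $\Sigma=E(uu^{\mathsf T}\mid k)$. This is allowed because (2) gives $|R_k(v)-R_k(v')|\le hE\{|u^{\mathsf T}(v-v')|\mid k\}$.

By (2), $(1-h)\hat W\le Q^*\le\hat W$ and $(1-h)\bar W\le Q\le\bar W$. This proves the theorem when $h\le\eta$. Assume from now on that $h>\eta$.

*Step 2: linearization.* Put $\Lambda_k=L_k+2\hat L_k\le24d$. By Hoeffding's inequality and (5), with probability at least $0.98$,
$$\max_k|\bar a_k-1|\le C\eta/\sqrt h\le\tfrac12,\qquad\sup_v\sum_kc_k\Lambda_k\le C_1,$$
where $C_1$ is an absolute constant. On this event $\int\kappa(\hat F_k)\le h\hat L_k$, so replacing $\theta_k$ by 1 in (3) costs at most $C\eta$.

Define $f_k$ by $f_k(0)=0$ and
$$f_k'(t)=-\int_0^1\kappa'\{(1-s)F_k(t)+s\hat F_k(t)\}\,ds.$$
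Integration by parts gives
$$\int\kappa(\hat F_k)-R_k=\frac1{\bar a_kr_k}\sum_ia_if_k(e_i)-\int f_k\,dF_k.$$
Since $|f_k(t)|\le h|t|$, replacing $\bar a_k$ by 1 again costs at most $C\eta$ in total.

Let $\mathcal F(\Lambda)$ consist of the functions $f$ with $f(0)=0$ whose derivative is a compactly supported step function satisfying $\mathrm{TV}(f')\le2$ and $|f'(t)|\le\min(h,\Lambda/|t|)$. By (2) and Markov's inequality, $f_k\in\mathcal F(\Lambda_k)$. In view of (4), it remains to prove $EZ\le C\eta$ for
$$Z=\sup\sum_kc_k\Big\{\frac1{r_k}\sum_ia_if_k(e_i)-\int f_k\,dF_k\Big\}.$$
The supremum is over $v$, all numbers $\Lambda_k\in[0,24d]$ with $\sum c_k\Lambda_k\le C_1$, and all $f_k\in\mathcal F(\Lambda_k)$. These classes are symmetric, and given the $N_k$ they do not depend on the sample. Thus
$$EZ\le CE\sup\sum_k\frac{c_k}{r_k}\sum_ig_{ik}a_if_k(e_i),\tag{6}$$
with independent standard normal $g_{ik}$.

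*Step 3: reduction to ramps.* For an interval $J$ equipped with a sign, let $f_J(t)=\pm\int_0^tI_J$. Splitting $f'$ into its level sets writes $f\in\mathcal F(\Lambda)$ as $\int f_J\,d\mu_f(J)$. Here $\mu_f$ has mass $\mathrm{TV}(f')/2\le1$, and $\int I_J\,d\mu_f=|f'|$.

Shrink each $J$ to its largest subinterval with endpoints in $\eta\mathbb Z\cap[-d^2/\eta,d^2/\eta]$, and keep the notation $\mu_f$. This changes $af(e)$ by at most $4\eta+|ae|\Lambda\eta/d^2\le C\eta$, so it changes (6) by at most $C\eta$. The family $\mathcal J$ of these signed intervals, including the empty one, has at most $C(d/\eta)^4$ members.

Let $Y_{kJ}(v)$ be the vector with coordinates $(c_k/r_k)a_if_J(e_i)$. For $\lambda>0$, the $k$th term of (6) is now at most
$$\max_{J\in\mathcal J}\{g_k^{\mathsf T}Y_{kJ}-\lambda\|Y_{kJ}\|\}+\lambda\int\|Y_{kJ}\|\,d\mu_{f_k}.\tag{7}$$
Take $\lambda=C\mathcal L^{1/2}$. We have $|f_J(e)|\le|e|^{1/2}\int_J|t|^{-1/2}dt$ and
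$$\int\min(h,\Lambda/|t|)\,|t|^{-1/2}dt=8(h\Lambda)^{1/2}.$$
Hence the last terms of (7) sum to at most
$$C\lambda\sum_kc_k(h\Lambda_k\hat L_k/T)^{1/2}\le C\eta\Big(\sum_kc_k\hat L_k\Big)^{1/2}.$$
By (5), the expected supremum of this is at most $C\eta$.

*Step 4: Gaussian comparison.* Condition on the sample. The process $\sum_kg_k^{\mathsf T}Y_{kJ_k}(v)$, indexed by $v$ and $(J_k)$, has increments no larger than those of
$$G^{\mathsf T}v+\sqrt2\sum_k\gamma_{kJ_k}\|Y_{kJ_k}(v)\|,\qquad G=\sum_k\frac{c_k}{r_k}\sum_ig_{ik}u_i,$$
where the $\gamma_{kJ}$ are new independent standard normals. At a site where the two indices share $J_k$, this holds because $f_J$ is 1-Lipschitz. At any other site, use $\|Y-Y'\|^2\le2\|Y\|^2+2\|Y'\|^2$.

Subtract $\lambda\sum_k\|Y_{kJ_k}\|$ from both processes and apply (F1). Since $\|Y_{kJ}\|\le8dc_k$, the first terms of (7) contribute at most
$$E\sup_vG^{\mathsf T}v+8d\,E\big(\sqrt2\max_{k,J}\gamma_{kJ}-\lambda\big)_+.$$
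The maximum has at most $N|\mathcal J|$ terms, so the second summand is at most $\eta$ when the constant in $\lambda$ is large. The first is at most $C\eta$ by Lemma 1, (5) and $c_k/r_k\le1/N$. Thus $EZ\le C\eta$, and Markov's inequality completes the proof. ∎

### Proof of Theorem 2

Notation is local to each construction. Unused coordinates are zero, unused sites hold one zero record, and repeated records in a block are merged. If a block has total weight $w$ and residuals in $\{0,1\}$, its loss is $w\varphi(s)$, where $s$ is the weighted fraction of ones.

**Lemma 3.** *For a probability vector $(\alpha_i)$ and a random index set $\omega$, let $\Gamma=\sum_{i\in\omega}\varphi(\alpha_i)-\varphi(\sum_{i\in\omega}\alpha_i)$. Then $\Gamma\ge0$, and the following hold.*

*(i) If every pair of indices lies in $\omega$ with probability at least $\vartheta$, then $E\Gamma\ge\frac\vartheta4\sum_{\alpha_i\ge h}\alpha_i(1-\alpha_i)$.*

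*(ii) If there are at most $T$ indices, where $T\ge1/h$, and each lies in $\omega$ independently with probability $h$, then $E\Gamma\ge ch(h/T)^{1/2}\sum_i\varphi(\alpha_i)$.*

*Proof.* The definition of $\varphi$ gives
$$\Gamma=\psi\Big(\sum_{i\in\omega}\alpha_i\Big)-\sum_{i\in\omega}\psi(\alpha_i)=h\sum_m\Big\{\sum_{i\in\omega}\min(\alpha_i,\tau_m)-\tau_m\Big\}_+.\tag{8}$$

(i) Order the $\alpha_i$ decreasingly, and add the elements of $\omega$ in this order. The function $\psi'(s)=h\lfloor s/h\rfloor$ is superadditive, and is at least $s/2$ for $s\ge h$. Adding $j$ therefore raises $\Gamma$ by at least $\frac12\alpha_j\sum\alpha_i$, where the sum is over earlier $i\in\omega$ with $\alpha_i\ge h$. Take expectations.

(ii) For every index $j$,
$$\sum_i\varphi(\alpha_i)\le\tfrac12\Big(1-\sum_i\alpha_i^2\Big)\le\min(\tfrac12,1-\alpha_j).\tag{9}$$
If $\alpha_1\ge1/2$, the claim follows from (i), (9) and $(h/T)^{1/2}\le h$.

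Otherwise let $\theta=\sum\min(\alpha_i,h)$. Part (i) gives $E\Gamma\ge h^2(1-\theta)/8$. Pad the vector with zeros to length $T$. Keep only the term $m=1$ in (8), and apply Jensen's inequality given $|\omega|$:
$$E\Gamma\ge hE(\theta|\omega|/T-h)_+\ge hE(|\omega|/T-h)_+-h^2(1-\theta).$$
Since $Th\ge1$, the second and fourth binomial moments give $E(|\omega|/T-h)_+\ge c(h/T)^{1/2}$. Hence $9E\Gamma\ge ch(h/T)^{1/2}$, and (9) finishes the proof. ∎

We also use the following bound for an array $(A_{ij})$ with $\Delta$ columns:
$$\max_{s_i,s_j'\in\{\pm1\}}\sum A_{ij}s_is_j'\ge(2\Delta)^{-1/2}\sum|A_{ij}|.\tag{10}$$
To see it, choose $s'$ at random, optimize $s$, and apply Khintchine's inequality to each row.

**Part (a).** Let $\Delta=\lfloor1/(32\varepsilon^2)\rfloor$. We may assume $K\le\lfloor d/2\rfloor\Delta$. Identify the sites with distinct edges of a bipartite graph with $\lfloor d/2\rfloor$ left and $\Delta$ right vertices. Let $g_k$ be the difference of the coordinate vectors at the two ends of edge $k$.

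Take an even $n_0\in[h/\varepsilon^2,1/\varepsilon^2]$, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^{n_0}$. Site $k$ holds the records
$$z_{ik}=\big(\mathbf e_i,\ I(i\le n_0/2)\,g_k\big),\qquad i=1,\dots,n_0.$$
These fit in $\mathbb R^d$. The first component will force blocks to be large, and the second will force many sites to be used.

Fix an $\varepsilon$-accurate subsample. For a block $B$ with total weight $w_B$ and normalized weights $\alpha_i$, define its mass as $\mu_B=w_B\sum\varphi(\alpha_i)$. This is the sum of its losses at the vectors $(\mathbf e_i,0)$. Hence $\sum\mu_B\le(1+\varepsilon)\mu$, where $\mu=Kn_0(1-h)/2$.

Now take $v=(I_\omega,0)$, with $\omega$ as in Lemma 3(ii). The mean loss of $B$ is $h\mu_B-w_BE\Gamma_B$. The mean of $Q$ is $h\mu-Kn_0E\psi(|\omega|/n_0)$. Since $\psi(s)\le h(s-h)_++(s-h)^2/2$, we have $E\psi(|\omega|/n_0)\le2h\varepsilon$, and so $EQ\ge(1-8\varepsilon)h\mu$. Accuracy implies
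$$\sum_Bw_BE\Gamma_B\le10\varepsilon h\mu.$$
Call a block small if it has at most $T=\lfloor c_1h/\varepsilon^2\rfloor$ records, where $c_1$ is a small constant. The condition $M\le c/\varepsilon$ ensures that $T\ge1/h$. By Lemma 3(ii), the small blocks have total mass at most $\mu/16$.

At $v=(0,v')$, a block from site $k$ has loss $|g_k^{\mathsf T}v'|\lambda_B$, where
$$\lambda_B=w_B\varphi\Big(\sum_{i\le n_0/2}\alpha_i\Big)\le\mu_B.$$
For a full site the coefficient is $\lambda_0=n_0\varphi(1/2)\ge\mu/(4K)$. Let $\lambda_k$ be the sum of $\lambda_B/\lambda_0$ over the blocks of site $k$. The $\lambda_k$ of the sites without a large block then sum to at most $K/4$.

For a sign vector $v'=(s,s')$ and an edge $k=(i,j)$, we have $|g_k^{\mathsf T}v'|=1-s_is_j'$. Accuracy at $(s,s')$ and $(-s,s')$ gives $|\sum_k(\lambda_k-1)s_is_j'|\le\varepsilon K$. By (10), $\sum|\lambda_k-1|\le K/4$. So at most $K/2$ sites lack a large block, and $r\ge KT/2$.

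**Part (b).** This is a variant of the encoding argument of Andoni et al. (2016). Let $q=\lfloor d/2\rfloor$, $\Delta=\lfloor c_2/\varepsilon^2\rfloor$ and $V=q\Delta$. For $\sigma\in\{\pm1\}^{q\times\Delta}$, let one site hold the records $\mathbf e_i-\sigma_{ij}\mathbf e_{q+j}$ together with $(M+1)V$ zero records. At a sign vector $(s,s')$,
$$Q=\frac{1-h}2\sum_{i,j}(1-\sigma_{ij}s_is_j')\le V.$$
By the Gilbert–Varshamov bound there are $2^{cV}$ arrays that pairwise differ in at least a quarter of their entries. By (10), for small $c_2$, the losses of any two differ by more than $10\varepsilon V$ at some sign vector.

At sign vectors the residuals lie in $\{0,\pm2\}$. A block loss is then the sum of two terms $2\Phi(x,y)$, where $x\le y$ are the total weights on the two sides of a threshold and $\Phi(x,y)=(x+y)\varphi(x/(x+y))$. The function $\Phi$ is $\frac12$-Lipschitz in each argument, and
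$$\frac{(1-h)xy}{2(x+y)}\le\Phi(x,y)\le\frac{(1-h)x}2.$$
Accuracy forces $x\le8V$. Capping all weights at $8V/\varepsilon$ therefore changes each $\Phi$ by a fraction at most $\varepsilon$. Rounding them down to multiples of $\varepsilon V/r$ changes the loss by at most $2\varepsilon V$ more.

If every array has an accurate subsample of size at most $r$, the rounded losses are within $5\varepsilon V$ of $Q$ and so are all distinct. There are at most $(dr/\varepsilon)^{Cr}$ rounded subsamples. Thus $r\log(dr/\varepsilon)\ge cV$, which gives the claim because $\varepsilon^{-2}\le d$.

**Part (c).** Constants may now depend on $M$. Let $L\ge2$ be an integer to be chosen, and put $s=4L\lceil\varepsilon^{-2/L}\rceil$. Take disjoint alphabets of sizes $q_l=(ML+l)s$, $l=1,\dots,L$, and let $U$ be their product. Identify each word $u\in U$ with the indicator vector of its $L$ letters.

Choose $K=\lfloor\varepsilon^{-2}4^{-L}L^{-2}\rfloor$ distinct words $u^k$, and put $g_k=(u^k,1)$. Site $k$ holds the records $g_k\otimes u$, $u\in U$. The total number of records is $n=K|U|$, and the dimension is at most $CL^6\varepsilon^{-4/L}$.

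For a set $\omega$ of letters, let $D_B(\omega)$ be the loss of block $B$ at the residuals $|u\cap\omega|$. Define
$$\mu_B=\sum_xD_B(\{x\}),\qquad\Gamma_B(\omega)=\sum_{x\in\omega}D_B(\{x\})-D_B(\omega).$$
By the triangle inequality, $\Gamma_B$ increases with $\omega$, and $0\le\Gamma_B\le\mu_B\le Lw_B$.

We use the vectors $v=v'\otimes I_\omega$, where $v'$ consists of independent random signs followed by $1-L$. A block from site $k$ has loss $|g_k^{\mathsf T}v'|D_B(\omega)$, and $E|g_k^{\mathsf T}v'|$ does not depend on $k$. Averaging the accuracy inequalities over $v'$ gives
$$\Big|\sum_B\Gamma_B(\omega)-n\sum_{j\ge1}\psi(G_j)\Big|\le\varepsilon nL,\tag{11}$$
where $G_j$ is the fraction of words with $|u\cap\omega|\ge j$.

Let $\omega$ contain $s$ uniformly chosen letters from each alphabet, independently across alphabets. Define $\omega'$ in the same way with $s+s/(4L)$ letters, and obtain $\omega'_{-l}$ from it by removing alphabet $l$. The fraction of words that miss $\omega$ is $\prod_l\{1-1/(ML+l)\}=1-h$. For $\omega'$ it is
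$$(1-h)\prod_l\Big\{1-\frac1{4L(ML+l-1)}\Big\},$$
and this product lies between $1-1/(4ML)$ and $1-c/L^2$. Removing one alphabet divides the fraction by a number at most $1-1/(2ML)$. Thus $G_1\le h$ for $\omega$ and for every $\omega'_{-l}$, while $G_1\ge h+c/L^2$ for $\omega'$.

Put $\Gamma_B^0=E\Gamma_B(\omega)+\sum_lE\Gamma_B(\omega'_{-l})$. If $\varepsilon L^3$ is small, (11) gives
$$\sum_B\Gamma_B^0\le2\varepsilon nL^2,\qquad\sum_BE\Gamma_B(\omega')\ge cn/L^2.\tag{12}$$
We claim that every block with at most $T\le\varepsilon^{-2}$ records satisfies
$$E\Gamma_B(\omega')\le L^{CL}T^{1/2}\,\Gamma_B^0.\tag{13}$$

Suppose first that a letter of some alphabet $l$ carries a fraction at least $h$ of the block's weight. Let $\mu_{Bl}$ be the part of $\mu_B$ coming from that alphabet. Lemma 3(i), applied to the letter frequencies with $\vartheta=c/L^2$, and (9) give $\mu_{Bl}\le CL^2E\Gamma_B(\omega)$. The triangle inequality gives $\Gamma_B(\omega')\le\Gamma_B(\omega'_{-l})+2\mu_{Bl}$. This proves (13).

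Otherwise $\psi$ vanishes at every letter frequency. Then $\Gamma_B(\omega)\ge w_Bh(X-h)_+$, where
$$X=1-\sum_u\alpha_u\prod_lI(u_l\notin\omega)$$
has mean $h$ and $\alpha$ is the vector of normalized weights. For alphabet $l$, the second-moment matrix of the indicators $I(x\notin\omega)$ has the constant vector as an eigenvector, and all its eigenvalues are at least $c/L$. Taking tensor products gives
$$\operatorname{var}X\ge(c/L)^L\big(\|\alpha\|^2-1/|U|\big)\ge(c/L)^L/(2T).$$

A linear form in the indicators of one alphabet, with coefficient vector $b$ summing to zero, has variance at least $c\|b\|^2/L$. Its fourth moment is at most $4\|b\|^4$, by comparison with sampling with replacement (Hoeffding, 1963, Theorem 4). So every affine function of these indicators satisfies $\|f\|_4\le CL\|f\|_2$. Applying this to one alphabet at a time, with Minkowski's inequality, gives $\|X-h\|_4\le(CL)^L\|X-h\|_2$. Hölder's inequality now yields $E(X-h)_+\ge L^{-CL}T^{-1/2}$. Since $\Gamma_B(\omega')\le Lw_B$, (13) follows.

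Take $T=\lfloor L^{-C'L}\varepsilon^{-2}\rfloor$ with $C'$ large. By (12) and (13), blocks with more than $T$ records have total mass at least $cn/L^2$.

It remains to show that this mass is spread over many sites. Let $\lambda_k$ be the total mass of the blocks of site $k$, divided by the full-site mass $|U|L(1-h)/2$. Accuracy gives
$$\Big|\sum_k(\lambda_k-1)|g_k^{\mathsf T}v'|\Big|\le2\varepsilon LK.$$
For signs $x_1,\dots,x_L$,
$$\Big|\sum x_l+1-L\Big|=L-1-\sum x_l+2I(x_1=\dots=x_L=1).$$
Hence the Fourier coefficient of $\sum_k(\lambda_k-1)|g_k^{\mathsf T}v'|$ at the letters of $u^k$ is $2^{1-L}(\lambda_k-1)$. Parseval's identity gives $\sum(\lambda_k-1)^2\le4^LL^2\varepsilon^2K^2\le K$, so $\sum\lambda_k^2\le4K$.

The $\lambda_k$ of the sites with a large block sum to at least $cK/L^3$. By the Cauchy–Schwarz inequality there are at least $cK/L^6$ such sites. Therefore $r\ge L^{-CL}\varepsilon^{-4}$. Take $L=\lfloor c\delta\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$. For small $\varepsilon$ this makes $\varepsilon L^3$ small and $K,T\ge1$, and it gives the stated dimension and size. ∎

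### Proof of Theorem 3

The bounds on the number of records follow by summing $2^\ell B_\ell$. By Lemma 2, Step 1 estimates $(1-h)\bar W$ with expected uniform error $C\eta$. Since $0\le\bar R\le h\bar W$, we may assume $h>\eta$.

Consider $T$ draws from site $k$, with weighted distribution function $\hat F$. Then $R(\nu_T)=\bar a^2\int\kappa(\hat F)$. Put $\bar F=\min(F_k,1-F_k)$ and
$$\Delta(t)=\bar a\{\hat F(t)-F_k(t)\}=T^{-1}\sum_ia_i\{I(e_i\le t)-F_k(t)\}.$$
By (2),
$$|R(\nu_T)-R_k|\le\int\big\{2|\Delta|\min(h,\bar F)+\Delta^2+2h|\bar a-1|\bar F\big\}\,dt.\tag{14}$$
We have $E\Delta^2\le2\bar F/T$, $E|\bar a-1|\le T^{-1/2}$ and $\int\bar F\le L_k$. So the left side of (14) has mean at most $C\{(h/T)^{1/2}+1/T\}L_k$. By (2) its mean is also at most $2hL_k$. Together these give
$$E\{|R(\nu_T)-R_k|\mid k\}\le C(h/T)^{1/2}L_k.\tag{15}$$

Since $R(\nu_1)=0$, the means in Step 2 telescope. By (15), their sum is within $C\eta$ of $\bar R$. It remains to control the fluctuation at each level.

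Let $X=R(\nu_{2^\ell})-R(\nu_{2^{\ell-1}})$. By (2) and (15),
$$|X(v)-X(v')|\le4h\max_i|u_i^{\mathsf T}(v-v')|,\qquad\sup_vE|X(v)|\le m_\ell:=C\eta2^{(\ell_*-\ell)/2}.\tag{16}$$

**Part (a).** We combine an entropy estimate in the style of Bourgain et al. (1989) with the self-bounding argument of Rudelson (1999). Condition on the $B_\ell$ blocks, and let $\|v\|_*$ be the maximum of $|u^{\mathsf T}v|$ over all their records.

By Lemma 1 and (F3), $\mathcal B$ has a $t$-net in $\|\cdot\|_*$ of log-cardinality at most $C\mathcal L(d^2/s^2+s^2/t^2)$, for every $s>0$. The choice $s^2=dt$ gives $Cd\mathcal L/t$. For $t\le1$ we use the volume bound $d\log(Cd/t)$ instead.

Put $V=\sup_v\sum_j|X_j(v)|$. By (16),
$$\sum_j|X_j(v)-X_j(v')|^2\le8hV\|v-v'\|_*.$$
The same holds for the functions $|X_j|$. For either Rademacher process, Dudley's bound is at most
$$C(hV)^{1/2}\Big[\int_0^1\Big\{\frac{d\log(Cd/t)}t\Big\}^{1/2}dt+\int_1^{16d}\frac{(d\mathcal L)^{1/2}}t\,dt\Big]\le C(hVd\mathcal L^3)^{1/2}.$$

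Let $\mathcal E_\ell$ be the larger of the expected uniform deviations of the averages of $X_j$ and of $|X_j|$. Put $x_\ell=hd\mathcal L^3/B_\ell\le\eta2^{-3(\ell_*-\ell)/4}$. Since $EV\le B_\ell(m_\ell+\mathcal E_\ell)$, symmetrization gives $\mathcal E_\ell^2\le Cx_\ell(m_\ell+\mathcal E_\ell)$. Hence
$$\mathcal E_\ell\le C\{(x_\ell m_\ell)^{1/2}+x_\ell\}\le C\eta2^{-(\ell_*-\ell)/8}.$$
These errors sum to at most $C\eta$.

**Part (b).** Each summand of $\Delta$ has mean zero, and its squared $L^2(dt)$ norm is at most $a^2(|e|+L_k)\le48d$. By the bounded differences inequality, $\|\Delta\|_{L^2}$ has sub-Gaussian norm at most $C(d/T)^{1/2}$. The right side of (14) is at most $Cd^{1/2}\|\Delta\|_{L^2}+Cd|\bar a-1|$. Hence $X(v)$ has sub-Gaussian norm at most $Cd2^{-\ell/2}$.

A Euclidean $(\eta/\mathcal L)$-net of $\mathcal B$ has log-cardinality at most $Cd\mathcal L$, and $X$ is $C$-Lipschitz by (16). The expected uniform deviation at level $\ell$ is therefore at most
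$$Cd\{d\mathcal L/(2^\ell B_\ell)\}^{1/2}+C\eta/\mathcal L\le C\eta/\mathcal L.$$
There are at most $C\mathcal L$ levels. Markov's inequality finishes both parts. ∎

### Proof of Theorem 4

It suffices to find $2^{cV}$ datasets, no two of which have a common $\varepsilon$-accurate function, where $V$ is either term of the bound. Indeed, some fixed value of the procedure's randomness succeeds on 90% of them, and these must receive distinct strings. The datasets of Theorem 2(b) give the first term.

For the second term put $t=\lfloor h/(1000\varepsilon)\rfloor$. If $t<8$, the second term is at most $Cd/\varepsilon$ and there is nothing more to prove. Otherwise let
$$q=\min(K,\lfloor d/2\rfloor),\qquad G=\min(t,\lfloor K/q\rfloor),\qquad n_0=t^2/h,\qquad s=8t.$$
The sites are the pairs $(g,j)$ with $g\le G$ and $j\le q$. We use $q$ selector coordinates, and further coordinates $(g,i,\pm1)$ for $g\le G$ and $i\le n_0-s$. Their total number is at most $q+2t^3/h\le d$.

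Site $(g,j)$ holds $s$ copies of the $j$th selector vector. For each $i$ it also holds the coordinate vector $(g,i,\sigma_{gji})$, where $\sigma_{gji}=\pm1$. The number of signs is
$$V=Gq(n_0-s)\ge c\,\frac{\min(K,d/(M\varepsilon))}{M\varepsilon^2}.$$
Choose $2^{cV}$ sign arrays that pairwise differ in at least a quarter of their entries. Fix two of them, $\sigma$ and $\sigma'$, and a group $g$ in which they differ in at least a quarter of the entries.

Take a uniform random set $\mathcal I$ of $2t^2-s$ indices, independent random signs $\omega_i$, and a set $J\subseteq\{1,\dots,q\}$. Let $v_J$ equal 1 at the coordinates $(g,i,\omega_i)$, $i\in\mathcal I$, and at the selectors in $J$, and 0 elsewhere.

Sites outside group $g$ have the same loss under both arrays. With $Y_j=\sum_{i\in\mathcal I}\omega_i\sigma_{gji}$, the number of unit residuals at site $(g,j)$ is
$$x_j=t^2+(Y_j-s)/2+sI(j\in J)\le2t^2.$$
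The loss of that site is $(1-h)x_j/2-h(x_j-t^2)_+$. In particular $Q(v_J)\le qt^2+Gqs/2\le5qt^2$.

Let $[Y]$ denote $Y$ truncated to $[-s,s]$, and let primes refer to $\sigma'$. Then
$$(Q-Q')(v_J)-(Q-Q')(v_\emptyset)=-\frac h2\sum_{j\in J}\big([Y_j]-[Y_j']\big).\tag{17}$$
If $\mathcal I$ contains $m_j$ indices at which the two arrays differ at site $(g,j)$, Khintchine's inequality gives
$$E(|Y_j-Y_j'|\mid\mathcal I)\ge(2m_j)^{1/2}\ge m_j/t.$$
Also $\sum_jEm_j\ge qt^2/4$, and $E|Y_j-[Y_j]|\le EY_j^2/(4s)\le t/16$. Therefore
$$E\sum_j\big|[Y_j]-[Y_j']\big|\ge qt/8.$$

Fix $\mathcal I$ and $\omega$ attaining this bound. Let $J$ collect either the positive or the negative terms, whichever have the larger absolute sum. By (17), at $v_J$ or at $v_\emptyset$,
$$|Q-Q'|\ge hqt/64>10\varepsilon qt^2\ge\varepsilon(Q+Q').$$
So no function is $\varepsilon$-accurate for both datasets. ∎
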